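# Sharp Limits of Independence Across Frequencies in Spectral Hub Screening of Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral hub screening cuts a $p$-variate time series into $m$ segments of length $n$, forms a correlation graph at each Fourier frequency, and combines the graphs as if they were independent. We determine how far this is justified for stationary Gaussian series whose spectral density is bounded below and whose autocovariances have a finite first moment, uniformly in $p$.

The sample spectral matrices at all frequencies are jointly within total variation distance $C\sqrt{p(p+m)}/n$ of independent Wishart matrices. For $m=O(n)$ the resulting condition $p=o(n)$ is sharp. For independent series and fixed $m$, the correlation magnitudes follow the same model up to $p=o(n^{3/2})$, which is also sharp.

For arbitrary $p$ there is a critical hub degree, set by a leakage coefficient $\ell$ of the spectrum. Consider independent copies of one series. If $\delta\ell<1$ and $m$ is fixed, every event defined by the correlation magnitudes of $\delta+1$ series has its nominal probability, up to a vanishing relative error. If $\delta\ell>1$ and $m$ is large, then along a sequence of $n$, with $p$ exponentially large, false hubs of exponentially small nominal probability appear with probability tending to one. A simple outlier check restores calibration at every fixed degree.

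## 1 Introduction

Highly connected variables, or hubs, are of interest in sensor networks, neuroimaging and finance. Correlation screening [2, 3, 4] finds them by thresholding a sample correlation matrix, and it supplies significance levels when variables far outnumber samples. Firouzi, Wei and Hero [1] carried the method to time series. They screen the Discrete Fourier Transforms (DFTs) of $m$ segments of length $n$ one frequency at a time. They then aggregate the results, treating different frequencies as independent.

The support for this last step is that two DFT components at distinct frequencies have vanishing correlation as $n\to\infty$. This leaves two questions open. First, there are about $n^2$ pairs of frequencies and $p$ series, so small correlations may accumulate. Second, screening concerns events whose probability is a negative power of $p$, so it needs relative accuracy.

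Earlier work does not settle these questions. The classical Wishart limit [5] treats fixed $p$ and finitely many frequencies. For a scalar series, the true law and the Whittle model with independent frequencies are contiguous [6], and the estimation problems are asymptotically equivalent [7]. The two laws nevertheless stay apart in total variation. In high dimension there are limit theorems for particular statistics, such as linear spectral statistics [8] and maxima [9, 10, 11]. Some of these allow larger $p$ or non-Gaussian data. We know of no earlier result that controls all functions of the sample spectral matrices at all frequencies, even for $p=1$.

This paper answers both questions under the regularity condition (1) below.

* **Theorem 1** shows that the sample spectral matrices are jointly close to independent Wishart matrices when $p(p+m)=o(n^2)$. Dependence between the series is allowed. For independent copies of any non-white series, $p=o(n)$ is necessary.
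* **Theorem 2** shows that, for independent series and fixed $m$, the critical dimension for the correlation magnitudes is $n^{3/2}$.
* **Theorem 3** gives relative accuracy in the same setting with no restriction on $p$, for discoveries that involve boundedly many series. It applies if each discovery uses $o(n)$ frequencies, or if leakage is weak, or after an outlier check.
* **Theorem 4** shows that the leakage condition is sharp for large $m$. For AR(1) series with coefficient $\varphi$ and hubs of degree $\delta$, the transition is at $|\varphi|=1/(2\delta+1)$.

The main idea is as follows. The true covariance differs from a circulant one [12] mainly at the ends of the segments, as is familiar from the Whittle likelihood [13]. Sample spectral matrices are unchanged when the segments are rotated separately at each frequency. A random rotation of this kind scatters the boundary error over the whole segment, where it can no longer be detected.

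We quantify this by the truncated second moment method [15]. The converses in Theorems 1 and 2 use a U-statistic of the type in [16]. Theorem 4 is related to the effect of outlying Toeplitz eigenvalues on large deviations of quadratic forms [14].

Section 2 treats spectral matrices and Section 3 treats correlation graphs. Section 4 applies the results to hubs.

### 1.1 Notation

For a matrix, $\|\cdot\|_q$ is the Schatten $q$-norm, $\|\cdot\|=\|\cdot\|_\infty$, and $^H$ is the Hermitian transpose. Total variation distance is $d_{TV}$, and Kullback–Leibler divergence is $\mathrm{KL}$. The positive constants $C,c$ may change from line to line. In Section 2 they depend only on the constant $M$ in (1). In lower bounds they may also depend on the given scalar series.

## 2 Spectral Representation and Joint Independence

### 2.1 Definitions

Let $\mathbf X(t)\in\mathbb R^p$ be a centered stationary Gaussian series with law $\mathbb P$. Write $\Gamma(t)=\mathbb E[\mathbf X(s+t)\mathbf X(s)^T]$ and $\mathbf S(\omega)=\sum_t\Gamma(t)e^{-i\omega t}$. Throughout we assume
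$$
\mathbf S(\omega)\succeq M^{-1}\mathbf I\quad\text{for all }\omega,\qquad \sum_{t\in\mathbb Z}(1+|t|)\,\|\Gamma(t)\|\le M. \tag{1}
$$
A scalar series is *non-white* if $\Gamma(t)\neq0$ for some $t\ge1$.

We observe $N=mn$ consecutive samples. With $\omega_k=2\pi k/n$, set
$$
\mathbf Y_a(k)=\frac1{\sqrt n}\sum_{u=0}^{n-1}\mathbf X((a-1)n+u)\,e^{-i\omega_ku},\qquad
\hat{\mathbf S}_k=\frac1m\sum_{a=1}^m\mathbf Y_a(k)\mathbf Y_a(k)^H .
$$
Frequency $n-k$ is the conjugate of frequency $k$, so only $0\le k\le n/2$ is relevant. Put $n'=\lfloor (n-1)/2\rfloor$. We call $1,\dots,n'$ the *complex* frequencies and the remaining one or two the *real* frequencies. The mean
$$
\boldsymbol\Sigma_k=\mathbb E\hat{\mathbf S}_k=\sum_t(1-|t|/n)_+\Gamma(t)e^{-i\omega_kt}
$$
is a Fejér mean of $\mathbf S$, so its eigenvalues lie in $[M^{-1},M]$.

In the *nominal model* $\mathbb Q$, the vectors $\mathbf Y_a(k)$, for $1\le a\le m$ and $0\le k\le n/2$, are independent centered Gaussians with covariances $\boldsymbol\Sigma_k$. They are circularly symmetric at complex frequencies and real at real frequencies. Under $\mathbb Q$ the matrices $m\hat{\mathbf S}_k$ are independent Wishart matrices, singular if $m<p$.

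Stack the data in $\mathbf x\in\mathbb R^{mnp}$. Its covariances under $\mathbb P$ and $\mathbb Q$ are, respectively,
$$
\mathbf T_{(a,u),(b,v)}=\Gamma((a-b)n+u-v),\qquad
\mathbf W_{(a,u),(b,v)}=1_{a=b}\sum_{t\equiv u-v\ (\mathrm{mod}\ n)}(1-|t|/n)_+\Gamma(t).
$$
Both have eigenvalues in $[M^{-1},M]$. Define
$$
\mathbf D=\mathbf T-\mathbf W,\qquad \mathbf A=\mathbf W^{-1/2}\mathbf D\mathbf W^{-1/2},\qquad \mathbf B=\mathbf A(\mathbf I+\mathbf A)^{-1},\qquad \mathbf z=\mathbf W^{-1/2}\mathbf x .
$$
The eigenvalues of $\mathbf I+\mathbf A$ lie in $[M^{-2},M^2]$. The vector $\mathbf z$ is standard Gaussian under $\mathbb Q$, and
$$
w(\mathbf z):=\frac{d\mathbb P}{d\mathbb Q}=\det(\mathbf I+\mathbf A)^{-1/2}\exp(\mathbf z^T\mathbf B\mathbf z/2).
$$
If $q\ge1$ and $(q-1)\lambda_{\max}(\mathbf A)<1$, a Gaussian integral gives
$$
\mathbb E_{\mathbb Q}w^q=\prod_{\lambda}(1+\lambda)^{(1-q)/2}\,(1-(q-1)\lambda)^{-1/2}, \tag{2}
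$$
where $\lambda$ runs over the eigenvalues of $\mathbf A$.

Let $\boldsymbol\Phi_u:\mathbb R^{mp}\to\mathbb R^{mnp}$ be the isometry onto the coordinates with within-segment time $u$. Write $\mathbf D_{uv}=\boldsymbol\Phi_u^T\mathbf D\boldsymbol\Phi_v$, and likewise for other matrices. Let $\boldsymbol\Pi_k$ be the real orthogonal projection onto frequency $k$ and its conjugate. It commutes with $\mathbf W$.

**Lemma 1.**

(a) $\sum_{u,v}\|\mathbf D_{uv}\|\le3M$.

(b) If $\boldsymbol\Pi$ and $\boldsymbol\Pi'$ project onto $K$ and $K'$ frequencies, then
$$
\|\boldsymbol\Pi\mathbf A\boldsymbol\Pi'\|\le C\sqrt{KK'}/n,\qquad \|\boldsymbol\Pi\mathbf A\boldsymbol\Pi'\|_1\le Cmp\sqrt{KK'}/n .
$$
In particular $\|\mathbf A\|_1\le Cmp$.

(c) For a non-white scalar series and large $n$, $\|\mathbf A\|_2^2\ge cm$ and $\lambda_{\max}(\mathbf A)\ge c$.

*Proof.* (a) Let $\mathbf J_j$ be the $m\times m$ matrix with entries $1_{a-b=j}$. Then
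$$
\mathbf D_{uv}=\sum_{t\equiv u-v\ (\mathrm{mod}\ n)}\big[\mathbf J_{(t-u+v)/n}-(1-|t|/n)_+\mathbf I\big]\otimes\Gamma(t).
$$
For a given $t$, the bracket has norm $|t|/n$ for the at most $n$ pairs with $u-v=t$. It has norm at most $2$ for the other $\min(|t|,n)$ pairs. Summing over $t$ proves (a).

(b) Write $\mathbf D=\sum_{u,v}\boldsymbol\Phi_u\mathbf D_{uv}\boldsymbol\Phi_v^T$. Each term has rank at most $mp$, and $\|\boldsymbol\Pi\boldsymbol\Phi_u\|^2\le2K/n$. Now apply (a).

(c) Take $t\geq 1$ with $\Gamma(t)\ne0$. In each segment, the entry of $\mathbf D$ at $(u,v)=(t-1,n-1)$ tends to $-\Gamma(t)$. The diagonal of $\mathbf D$ is zero. Both bounds therefore hold for $\mathbf D$, and hence for $\mathbf A$. ∎

By (c), $d_{TV}(\mathbb P,\mathbb Q)$ stays bounded away from zero for every non-white series, even when $p=m=1$. It is the passage from the DFTs to the matrices $\hat{\mathbf S}_k$ that will remove the discrepancy.

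### 2.2 Rotations of Spectral Components

An element $\mathbf V=(\mathbf V_1,\dots,\mathbf V_{n'})$ of $U(m)^{n'}$ acts on the data by applying $\mathbf V_k$ to the segment index at frequency $k$. We set $\mathbf V_{n-k}=\overline{\mathbf V}_k$, and $\mathbf V_k=\mathbf I$ at real frequencies. This defines an orthogonal map of $\mathbb R^{mnp}$, also written $\mathbf V$. It commutes with $\mathbf W$ and preserves every $\hat{\mathbf S}_k$. We give $U(m)^{n'}$ the metric $(\sum_k\|\mathbf V_k-\mathbf V'_k\|_2^2)^{1/2}$.

Haar measure on $U(m)$, and hence on $U(m)^{n'}$, satisfies a logarithmic Sobolev inequality with constant $C/m$, where $C$ is absolute [17]. We use two consequences. If $F$ is $L$-Lipschitz, Herbst's argument gives
$$
\Pr(F>\mathbb EF+x)\le e^{-cmx^2/L^2}. \tag{3}
$$
If $F$ is smooth, the inequality of Bobkov and Götze [18] gives
$$
\mathbb Ee^{F-\mathbb EF}\le\mathbb E\exp(C|\nabla F|^2/m). \tag{4}
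$$

Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mathbb Q)$. Let $\mathbf V$ be Haar distributed on any compact group of orthogonal maps, and put $\bar w=\mathbb E_{\mathbf V}[w\circ\mathbf V]$. If $0\le\tilde w\le w$ and $\eta=1-\mathbb E_{\mathbb Q}\tilde w$, the triangle and Cauchy–Schwarz inequalities give
$$
\mathbb E_{\mathbb Q}|\bar w-1|\le\eta+\big(\mathbb E_{\mathbf V}\langle\tilde w,\tilde w\circ\mathbf V\rangle-1+2\eta\big)^{1/2}. \tag{5}
$$
The left side bounds the total variation distance between the $\mathbb P$-law and the $\mathbb Q$-law of any invariant statistic.

To estimate the inner product, put $\mathbf H=\mathbf V\mathbf W^{-1}$. Its blocks are
$$
\mathbf H_{uv}=\frac1n\sum_{k=0}^{n-1}e^{i\omega_k(u-v)}\,\mathbf V_k\otimes\boldsymbol\Sigma_k^{-1}. \tag{6}
$$
With $\pi_u=\sum_v\|\mathbf D_{uv}\|$, define
$$
f(\mathbf V)=\tfrac12\operatorname{tr}(\mathbf A\mathbf V\mathbf A\mathbf V^T),\qquad
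\sigma_q(\mathbf V)^2=\sum_{u,v}\pi_u\pi_v\|\mathbf H_{uv}\|_q^2\quad(q=2,4,\infty).
$$
Note that $\sigma_\infty\le\sigma_4$, $\ \sigma_4^2\le\sqrt{mp}\,\sigma_\infty^2$ and $\sigma_2^2\le\sqrt{mp}\,\sigma_4^2$.

**Lemma 2.**

(a) The function $\sigma_q$ is $Cp^{1/q}n^{-1/2}$-Lipschitz.

(b) If $\mathbf V_1,\dots,\mathbf V_{n'}$ are independent and each has the same law as its negative, then $\mathbb E\sigma_4^4\le Cmp/n^2$.

(c) We have $|f|\le\sigma_2^2/2$ and $|\nabla f|^2\le C(p/n)\sigma_2^2$.

(d) If $\sigma_\infty^2\le1/2$, then $\langle w,w\circ\mathbf V\rangle\le\exp(f+\sigma_4^4/2)$.

*Proof.* (a) By (6), changing $\mathbf V$ to $\mathbf V'$ changes $\mathbf H_{uv}$ in Schatten $q$-norm by at most $(2Mp^{1/q}/n)\sum_{k\le n'}\|\mathbf V_k-\mathbf V_k'\|_2$. Apply Cauchy–Schwarz and $\sum_u\pi_u\le3M$.

(b) The block $\mathbf H_{uv}$ is the sum of one fixed matrix and $n'$ independent, symmetrically distributed matrices, all of norm at most $2M/n$. In the expansion of $\mathbb E\operatorname{tr}(\mathbf H_{uv}\mathbf H_{uv}^T)^2$, only $O(n^2)$ terms survive. Each is at most $mp(2M/n)^4$.

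(c) Put $\mathbf A'=\mathbf V\mathbf A\mathbf V^T$. Then $\mathbf A\mathbf A'$ is similar to $\mathbf D\mathbf H\mathbf D\mathbf H^T$. Expand $\operatorname{tr}(\mathbf D\mathbf H\mathbf D\mathbf H^T)^j$ in blocks. Apply Hölder's inequality to each term, with the operator norm on the $\mathbf D$ blocks and exponents $q_1,\dots,q_{2j}$ on the $\mathbf H$ blocks, where $\sum_s1/q_s=1$.

The resulting bound is the trace of a product of scalar matrices of two alternating kinds:
$$
\big(\|\mathbf D_{uv}\|/\sqrt{\pi_u\pi_v}\big)_{u,v}\qquad\text{and}\qquad\big(\sqrt{\pi_u\pi_v}\,\|\mathbf H_{uv}\|_{q_s}\big)_{u,v}\ \text{ or its transpose}.
$$
Indices with $\pi_u=0$ are omitted. The first matrix is symmetric and similar to a stochastic matrix, so its operator norm is at most one. The second has Frobenius norm $\sigma_{q_s}$. Hence
$$
|\operatorname{tr}\mathbf A\mathbf A'|\le\sigma_2^2,\qquad|\operatorname{tr}(\mathbf A\mathbf A')^j|\le\sigma_4^4\,\sigma_\infty^{2j-4}\quad(j\ge2). \tag{7}
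$$
The derivative of $f$ in a unit direction is $\operatorname{tr}(\mathbf D\dot{\mathbf H}\mathbf D\mathbf H^T)$. The same argument, with the estimate in (a) for $\dot{\mathbf H}$, bounds it by $C\sqrt{p/n}\,\sigma_2$.

(d) By (7), the spectral radius of $\mathbf A\mathbf A'$ is at most $1/2$. For $0\le s\le1$,
$$
(\mathbf I+s\mathbf A)^{-1}+(\mathbf I+s\mathbf A')^{-1}-\mathbf I=(\mathbf I+s\mathbf A)^{-1}(\mathbf I-s^2\mathbf A\mathbf A')(\mathbf I+s\mathbf A')^{-1}.
$$
This symmetric matrix is nonsingular for every such $s$ and equals $\mathbf I$ at $s=0$. It is therefore positive definite at $s=1$. The Gaussian integral converges and gives
$$
\langle w,w\circ\mathbf V\rangle=\det(\mathbf I-\mathbf A\mathbf A')^{-1/2}=\exp\sum_{j\ge1}\frac{\operatorname{tr}(\mathbf A\mathbf A')^j}{2j}.
$$
The first term of the sum is $f$. By (7), the others add up to at most $\sigma_4^4/2$. ∎

### 2.3 Joint Independence of Sample Spectral Matrices

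**Theorem 1.** Assume (1). Let $\Delta$ be the total variation distance between the laws of $(\hat{\mathbf S}_k)_{0\le k\le n/2}$ under $\mathbb P$ and $\mathbb Q$. For all $p,m,n$,
$$
\Delta\le C\,\frac{\sqrt{p(p+m)}}{n}.
$$
Conversely, let the components be independent copies of a fixed non-white series, and let $n\to\infty$ with $m$ arbitrary. Then $\Delta\to0$ only if $p/n\to0$, and $\Delta\to1$ if $p/n\to\infty$. The converse also holds with the $\mathbb Q$-law replaced by the product of the true marginal laws of the $\hat{\mathbf S}_k$.

*Proof.* Put $\epsilon=\sqrt{p(p+m)}/n$. We may assume that $\epsilon$ is below a small constant depending on $M$. Let $\mathbf V$ be Haar distributed on $U(m)^{n'}$, and let $\mathcal G=\{\sigma_\infty^2\le1/2\}$.

*Truncation.* Lemma 2(b) gives $\mathbb E\sigma_\infty\le C\sqrt\epsilon$. By (3), $\Pr(\mathcal G^c)\le e^{-c_0mn}$ for some $c_0>0$. Set $\tilde w=w\,1\{w\le e^{c_0mn/2}\}$.

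By (2) and Lemma 1(b), $\mathbb E_{\mathbb P}w^t\le e^{Cmp}$ for a small fixed $t>0$. Since $p/n\le\epsilon$, Markov's inequality gives $\eta\le e^{-cmn}$ in (5). Also $\langle\tilde w,\tilde w\circ\mathbf V\rangle\le e^{c_0mn/2}$ for every $\mathbf V$. Lemma 2(d) now yields
$$
\mathbb E\langle\tilde w,\tilde w\circ\mathbf V\rangle\le\big(\mathbb Ee^{2f}\big)^{1/2}\big(\mathbb E[e^{\sigma_4^4}1_{\mathcal G}]\big)^{1/2}+e^{-c_0mn/2}. \tag{8}
$$
Put $x_q=(\sigma_q-\mathbb E\sigma_q)_+$. By (3), $x_q^2$ is stochastically dominated by an exponential variable with mean $v_q=Cp^{2/q}/(mn)$.

*The first factor.* Averaging $\mathbf V\mathbf A\mathbf V^T$ removes every block that joins a complex frequency to another frequency. At a complex frequency $k$, it replaces the covariance of $(\mathbf Y_a(k))_{a\le m}$ by $\mathbf I\otimes\boldsymbol\Sigma_k$ and the pseudo-covariance by zero. These are the nominal values, so that diagonal block vanishes too.

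Only the real frequencies remain, and Lemma 1(b) gives $\mathbb Ef\le Cmp/n^2$. We also have $\mathbb E\sigma_2^2\le Cmp/n$. By (4) and Lemma 2(c),
$$
\mathbb Ee^{2(f-\mathbb Ef)}\le\mathbb E\exp\frac{Cp\,\sigma_2^2}{mn}\le e^{Cp^2/n^2}\,\mathbb E\exp\frac{Cp\,x_2^2}{mn}\le1+C\epsilon^2 .
$$

*The second factor.* We have $\sigma_4^4\le C\epsilon^2+8x_4^4$. On $\mathcal G$ we have $x_4^2\le\sqrt{mp}$, so
$$
e^{8x_4^4}\le1+8x_4^4\exp(8\sqrt{mp}\,x_4^2).
$$
Since $8\sqrt{mp}\,v_4\le Cp/n\le1/2$, the right side has mean at most $1+Cv_4^2\le1+C\epsilon^2$.

Thus (8) is at most $1+C\epsilon^2$, and (5) proves the upper bound.

For the converse we use the following lemma.

**Lemma 3.** Suppose that under each of two laws, $\boldsymbol\xi_1,\dots,\boldsymbol\xi_p$ ($p\ge2$) are i.i.d. vectors in $\mathbb R^D$ whose covariance has operator norm at most $C$. Suppose the means are $\boldsymbol\mu\ne0$ and $0$, respectively. Let $Z$ be the average of $\boldsymbol\xi_i^T\boldsymbol\xi_j$ over $i\ne j$, and put
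$$
\zeta=\frac1{p|\boldsymbol\mu|^2}+\frac D{p^2|\boldsymbol\mu|^4}.
$$
Then the two laws of $Z$ are at total variation distance at least $\max\{1-C\zeta,\ c/(1+\zeta)\}$.

*Proof.* The means of $Z$ are $|\boldsymbol\mu|^2$ and $0$. By Hoeffding's decomposition, both variances are at most $C\zeta|\boldsymbol\mu|^4$. Chebyshev's inequality gives the first bound. The second follows from the Cauchy–Schwarz estimate $(\mathbb E_1Z-\mathbb E_2Z)^2\le2d_{TV}\,(\mathbb E_1Z^2+\mathbb E_2Z^2)$. ∎

Let $\mathbf z_i\in\mathbb R^{mn}$ be the whitened data of series $i$, and let $\mathbf A$ now refer to one series. Take
$$
\boldsymbol\xi_i=\sum_{k\ne l}\boldsymbol\Pi_k\mathbf z_i\mathbf z_i^T\boldsymbol\Pi_l .
$$
The Frobenius inner product of $\boldsymbol\xi_i$ and $\boldsymbol\xi_j$ is $\sum_{k\ne l}(\mathbf z_i^T\boldsymbol\Pi_k\mathbf z_j)(\mathbf z_i^T\boldsymbol\Pi_l\mathbf z_j)$. Each factor is a fixed multiple of the real part of an entry of a sample spectral matrix. So $Z$ is a function of $(\hat{\mathbf S}_k)$.

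Under $\mathbb P$, Lemma 1 gives $|\boldsymbol\mu|^2\ge\|\mathbf A\|_2^2-Cm/n\ge cm$. The mean is zero under $\mathbb Q$. It is also zero under the Gaussian law with independent frequencies and the true marginals.

Under all three laws, $\operatorname{var}(\mathbf z_i^T\mathbf F\mathbf z_i)\le C\|\mathbf F\|_2^2$ for every matrix $\mathbf F$. Lemma 3 therefore applies with $D\le(mn)^2$ and $\zeta\le C(1/p+n^2/p^2)$. ∎

For $p=m=1$, Theorem 1 says that the periodogram ordinates at all complex frequencies are jointly within $C/n$ of independent exponential variables. For $m=O(n)$ and $p=o(n)$, it says that every procedure based on the $\hat{\mathbf S}_k$ has its nominal error probabilities up to $o(1)$. This includes correlation and partial correlation screening, under null and alternative hypotheses alike.

## 3 Correlation Graphs of Independent Series

### 3.1 Statistical Model

From now on the $p$ series are independent. Each satisfies (1), and their spectra may differ. The symbols $\mathbf z_i,\mathbf A_i,w_i$ refer to series $i$, and we drop the index when discussing a single series. Except in Section 3.4, $m\ge2$ is fixed and constants may depend on it.

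For $1\le k\le n'$, let $\mathbf U_i(k)\in\mathbb C^m$ be the vector of the $m$ DFT values of series $i$, scaled to unit length. The correlation magnitude is
$$
r_{ij}(k)=|\mathbf U_i(k)^H\mathbf U_j(k)| .
$$
The graph at frequency $k$ joins $i$ and $j$ when $r_{ij}(k)\ge\rho$. A $\delta$-hub is a vertex of degree at least $\delta$. Unlike [1], we do not center across segments, because a constant mean affects only frequency zero.

Under $\mathbb Q$ the $\mathbf U_i(k)$ are independent and uniform on the sphere, whatever the spectra. The edges at a given vertex are then independent, and each has probability $P_0=(1-\rho^2)^{m-1}$ [1, Lemma 2].

### 3.2 Joint Law of the Graphs

**Theorem 2.** In the model of Section 3.1, let $\Delta'$ be the total variation distance between the laws of the array $(r_{ij}(k))_{i,j,k}$ under $\mathbb P$ and $\mathbb Q$. Then
$$
\Delta'\le C\Big(\frac p{n^{3/2}}+\frac{\sqrt p}n\Big).
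$$
For independent copies of a fixed non-white series and $n\to\infty$, we have $\Delta'\to0$ if and only if $p=o(n^{3/2})$. In that setting $\Delta'\to1$ if $p/n^{3/2}\to\infty$.

*Proof.* We may assume that $p/n^{3/2}+\sqrt p/n$ is small. Let $\theta=(\theta_k)_{k\le n'}$ consist of independent uniform phases, regarded as scalar unitary matrices. The array is unchanged if each series $i$ is transformed by $\theta^{(i)}\mathbf V$, with its own phases and a common $\mathbf V$.

*One series.* Fix $\mathbf V$. Apply Lemma 2(a,b), and (3) on $U(1)^{n'}$. For each fixed $s>0$ and large $n$,
$$
\Pr\nolimits_\theta\big(\sigma_\infty(\theta\mathbf V)>s\big)\le e^{-c(s)n}. \tag{9}
$$
Let $c_1=c(2^{-1/2})$ and $\tilde w=w\,1\{w\le e^{c_1n/2}\}$. As before, the truncation removes mass at most $e^{-cn}$.

Here $|f|\le\sqrt m\,\sigma_4^2/2$. If $\sigma_\infty^2\le1/2$, then $\sigma_4$ is bounded and
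$$
\exp(f+\sigma_4^4/2)\le1+f+C\sigma_4^4 .
$$
If $\sigma_\infty^2>1/2$, the right side is still nonnegative for large $C$. Lemma 2(b,d) and (9) therefore give
$$
\mathbb E_\theta\langle\tilde w,\tilde w\circ\theta\mathbf V\rangle\le1+\mathbb E_\theta f(\theta\mathbf V)+C/n^2 .
$$
Averaging over $\theta$ removes all blocks that join a complex frequency to another frequency. By Lemma 1(b), the real frequencies contribute $O(n^{-2})$, and complex frequency $k$ contributes a term $g_k(\mathbf V_k)$ with $|g_k|\le C/n^2$. Each $g_k$ has Haar mean zero, as in the proof of Theorem 1. Hence
$$
\mathbb E_\theta\langle\tilde w,\tilde w\circ\theta\mathbf V\rangle\le\exp\Big(\sum_{k\le n'}g_k(\mathbf V_k)+C/n^2\Big). \tag{10}
$$

*All series.* Multiply (10) over the $p$ series and integrate over $\mathbf V$. The random part of the exponent is a sum of $n'$ independent centered variables, each bounded by $Cp/n^2$. Hoeffding's lemma bounds the integral by $\exp(Cp^2/n^3+Cp/n^2)$. Apply (5) to $\prod_i\tilde w_i$, with $\eta\le pe^{-cn}$. This proves the upper bound.

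*Converse.* Take $\boldsymbol\xi_i=(\mathbf U_i(k)\mathbf U_i(k)^H-\mathbf I/m)_{k\le n'}$. The inner product of $\boldsymbol\xi_i$ and $\boldsymbol\xi_j$ is $\sum_k(r_{ij}(k)^2-1/m)$.

Component $k$ of $\boldsymbol\xi_i$ depends only on $\boldsymbol\Pi_k\mathbf z_i$, and its derivative is at most $C/|\boldsymbol\Pi_k\mathbf z_i|$. This quantity has bounded second moment, since the real dimension is $2m\ge4$. The Gaussian Poincaré inequality shows that the covariance of $\boldsymbol\xi_i$ has bounded operator norm under both laws.

Let $\mathbf y\in\mathbb C^m$ be the DFT vector of one series at frequency $k$, divided by $\sqrt{\Sigma_k}$. Put $\mathbf E_k=\mathbb E_{\mathbb P}[\mathbf y\mathbf y^H]-\mathbf I$. This matrix has trace zero and norm $O(1/n)$. By Lemma 1(b), the likelihood ratio of $\mathbf y$ has the expansion
$$
1+\mathbf y^H\mathbf E_k\mathbf y+\Re(\mathbf y^T\mathbf E'_k\mathbf y)+O(n^{-2})\quad\text{in }L^1(\mathbb Q)
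$$
for some matrix $\mathbf E_k'$. The third term integrates to zero against phase-invariant functions.

For uniform $\mathbf U$ and traceless $\mathbf E$, we have $\mathbb E[(\mathbf U^H\mathbf E\mathbf U)\mathbf U\mathbf U^H]=\mathbf E/(m(m+1))$. So component $k$ of $\boldsymbol\mu$ is $\mathbf E_k/(m+1)+O(n^{-2})$. Uniformly in $k$,
$$
n\,\Sigma_k\,(\mathbf E_k)_{21}=\sum_{t=1}^{2n-1}\min(t,2n-t)\Gamma(t)e^{-i\omega_kt}=\sum_{t\ge1}t\,\Gamma(t)e^{-i\omega_kt}+o(1).
$$
The last series is a continuous function of frequency that is not identically zero on $[0,\pi]$. Thus $|\boldsymbol\mu|^2\ge c/n$. Lemma 3 applies with $D\le m^2n$ and $\zeta\le C(n/p+n^3/p^2)$. ∎

Taking $\mathbf V=\mathbf I$ in (10) and using (5) gives a fact needed below:
$$
\mathbb E_{\mathbb Q}|\bar w_i-1|\le Cn^{-1/2},\qquad\text{where }\ \bar w_i=\mathbb E_\theta[w_i\circ\theta]. \tag{11}
$$

### 3.3 Discoveries in Arbitrary Dimension

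Beyond $p\asymp n^{3/2}$ the full array can be distinguished from its nominal model. A screening procedure, however, reports only a list of small configurations.

A *screening rule of order $d$* is a finite family of events $(E_\alpha)$. Each event is determined by the magnitudes $r_{ij}(k)$, $1\le k\le n'$, among some set of at most $d$ series. The *discovery set* consists of those $\alpha$ for which $E_\alpha$ occurs. Its nominal mean size is
$$
\Lambda=\sum_\alpha\mathbb Q(E_\alpha).
$$
We say that a series passes the *outlier check* if its $N$ observations satisfy
$$
\max_tX(t)^2\le\sqrt n\cdot\frac1N\sum_tX(t)^2. \tag{12}
$$
Under (1), each series passes with probability tending to one, uniformly. Indeed, with high probability the maximum is $O(\log N)$ and the average is at least $1/(2M)$.

**Theorem 3.** In the model of Section 3.1, fix $d\ge2$ and consider a screening rule of order $d$. Assume one of the following.

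(a) Each event involves at most $K_n$ frequencies, where $K_n=o(n)$.

(b) $\lambda_{\max}(\mathbf A_i)\le\ell_0$ for all $i$, where $\ell_0$ is fixed and $(d-1)\ell_0<1$.

(c) Under $\mathbb P$, a discovery is reported only if all its series pass (12).

Then the discovery sets $\mathcal D_{\mathbb P}$ and $\mathcal D_{\mathbb Q}$ can be coupled so that
$$
\mathbb E\,|\mathcal D_{\mathbb P}\,\triangle\,\mathcal D_{\mathbb Q}|\le\epsilon_n\Lambda,\qquad\epsilon_n\to0 .
$$
The sequence $\epsilon_n$ depends only on $M,m,d$ and, where relevant, on $(K_n)$ or $\ell_0$. It does not depend on $p$ or on the rule. In particular, each discovery is reported with probability $(1+o(1))\,\mathbb Q(E_\alpha)$, however small $\mathbb Q(E_\alpha)$ is.

*Proof.* In cases (a) and (b), put $\psi_i=\bar w_i$. In case (c), let $\psi_i$ be the phase average of $w_i1_{\mathcal O}$, where $\mathcal O$ is the event (12). By (11), $\psi_i\to1$ in $L^1(\mathbb Q)$, uniformly in $i$.

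Let $E$ be an event of the rule with $\mathbb Q(E)>0$, involving the set $J$ of series. By phase invariance, it is reported with probability $\mathbb E_{\mathbb Q}[1_E\prod_{i\in J}\psi_i]$.

The key observation is that *under $\mathbb Q(\cdot\mid E)$, each single series still has its nominal law*. To see this, note that $E$ is invariant under a common rotation $\mathbf V$. These rotations act transitively on the possible values of $(\mathbf U_i(k))_{k\le n'}$, so the directions of series $i$ remain uniform. The lengths of the DFT vectors and the real frequencies are independent of all the directions.

With $h_i=\min(\psi_i,1)$, Hölder's inequality and $\prod h_i\ge1-\sum(1-h_i)$ now give
$$
1-\sum_{i\in J}\|\psi_i-1\|_{L^1}\le\mathbb E_{\mathbb Q}\Big[\prod_{i\in J}h_i\,\Big|\,E\Big]\le\mathbb E_{\mathbb Q}\Big[\prod_{i\in J}\psi_i\,\Big|\,E\Big]\le\prod_{i\in J}\|\psi_i\|_{L^d}. \tag{13}
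$$
We first show that the reporting probability is at most $(1+o(1))\mathbb Q(E)$.

*Case (a).* Apply the same Hölder bound to the marginal likelihood ratios of the frequencies involved in $E$. These correspond to matrices $\boldsymbol\Pi\mathbf A_i\boldsymbol\Pi$ of trace norm $O(K_n/n)$. By (2), their $L^d$ norms tend to one.

In the other two cases it suffices to bound $\|\psi_i\|_{L^q}$ for some $q>d$. Interpolation with the $L^1$ convergence then gives $\|\psi_i\|_{L^d}\to1$.

*Case (b).* Choose $q>d$ with $(q-1)\ell_0<1$. Jensen's inequality, (2) and Lemma 1(b) give $\|\psi_i\|_{L^q}\le\|w_i\|_{L^q}\le C$.

*Case (c).* Take $q=d+1$. The Fejér mean of the spectral density is at least $1/M$ and has derivative at most $M$. Its reciprocal thus has a bounded derivative, and so a bounded sum of absolute Fourier coefficients. The rows of $\mathbf W^{-1}$ consist of these coefficients wrapped modulo $n$, so they are bounded in $\ell^1$. Since $\mathbf B\preceq\mathbf A$, Lemma 1 shows that on $\mathcal O$,
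$$
\log w\le C+\tfrac12(\mathbf W^{-1}\mathbf x)^T\mathbf D(\mathbf W^{-1}\mathbf x)\le C+C\max_tX(t)^2\le C+Cn^{-1/2}|\mathbf z|^2 .
$$
Hence $\mathbb E_{\mathbb Q}(w1_{\mathcal O})^q\le e^{C\sqrt n}$ for large $n$. With independent phase sequences $\theta^1,\dots,\theta^q$,
$$
\mathbb E_{\mathbb Q}\psi^q=\mathbb E_{\theta^1,\dots,\theta^q}\,\mathbb E_{\mathbb Q}\prod_{j\le q}(w1_{\mathcal O})\circ\theta^j .
$$
Fix a small $s>0$. By (9) and Hölder's inequality, the phases for which $\sigma_\infty(\theta^j(\theta^l)^T)>s$ for some $j\ne l$ contribute at most $e^{C\sqrt n-cn}$.

For the remaining phases, drop the indicators. Let $\mathbf B_+$ be the positive part of $\mathbf B$, and put $\mathbf B_j=(\theta^j)^T\mathbf B_+\theta^j$ and $\mathbf F=\sum_j\mathbf B_j$. For any rotation $\mathbf V$,
$$
\|\mathbf B_+\mathbf V\mathbf B_+\|\le\|\mathbf A\mathbf V\mathbf A\|\le M\sum_{u,v}\pi_u\pi_v\|\mathbf H_{uv}\|\le C\sigma_\infty(\mathbf V).
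$$
So $\|\mathbf B_j\mathbf B_l\|\le Cs$ for $j\ne l$. Also $\|\mathbf B_j\|\le\beta:=1-M^{-2}$. It follows that $\mathbf F^2\preceq\beta\mathbf F+Cs\mathbf I$, which forces $\|\mathbf F\|\le(1+\beta)/2$ when $s$ is small. Since $\operatorname{tr}\mathbf F\le C$, the inner expectation is at most
$$
\det(\mathbf I+\mathbf A)^{-q/2}\det(\mathbf I-\mathbf F)^{-1/2}\le C .
$$
This bounds $\|\psi\|_{L^q}$.

*The coupling.* Randomize the phases of each true series, after recording whether it passes (12) in case (c). This leaves $\mathcal D_{\mathbb P}$ unchanged. Independently for each $i$, couple the result with a nominal series so that they agree on the common sub-density $h_i$. In case (c), the true series passes the check on this part.

The event $E$ then belongs to both discovery sets with probability at least $\mathbb E_{\mathbb Q}[1_E\prod_{i\in J} h_i]$. By (13), this is at least $(1-o(1))\mathbb Q(E)$. So $E$ belongs to exactly one of the sets with probability $o(1)\mathbb Q(E)$, uniformly. Summing over the rule completes the proof. ∎

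### 3.4 Phase Transition and Critical Degree

For a scalar series satisfying (1), define the *leakage coefficient*
$$
\ell=\sup_m\ \limsup_{n\to\infty}\ \lambda_{\max}(\mathbf A).
$$
The quantity $1+\lambda_{\max}(\mathbf A)$ is the largest ratio of true to nominal variance among linear statistics, so it is nondecreasing in $m$. We have $\ell\le M^2-1$. By Lemma 1(c), $\ell>0$ for every non-white series.

If $\delta\ell<1$, Theorem 3(b) applies for large $n$ to independent copies of the series, for every fixed $m$ and every rule of order $\delta+1$. We now show that this fails when $\delta\ell>1$.

A *broadband $\delta$-star* is a vertex together with $\delta$ others that are its neighbors at all $n'$ frequencies. Let $\mathbf G(\rho)$ be the correlation matrix indexed by $\{0,\dots,\delta\}$ with $G_{0j}=\rho$ and $G_{ij}=\rho^2$ for distinct $i,j\ge1$. Let $\kappa(\rho)$ be its largest eigenvalue. Then $\kappa$ is increasing and $\kappa(\rho)\ge1+\delta\rho^2$. For $\delta=1$, $\kappa(\rho)=1+\rho$.

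**Theorem 4.** Consider independent copies of a scalar series satisfying (1). Fix $\delta\ge1$ and $\rho\in(0,1)$ with
$$
(\kappa(\rho)-1)\,\ell>1 .
$$
Such a threshold exists whenever $\delta\ell>1$. There are constants $R,c,m_0>0$ and an infinite set $\mathcal N$ such that, for $m\ge m_0$, $n\in\mathcal N$ and $p=\lceil e^{RN}\rceil$,
$$
\mathbb E_{\mathbb Q}[\text{number of broadband }\delta\text{-stars}]\le e^{-cN},\qquad
\mathbb P(\text{a broadband }\delta\text{-star exists})\ge1-e^{-cN}.
$$

*Proof.* Put $d=\delta+1$ and $I(\rho)=-\frac12\log(1-\rho^2)$. Choose $\ell'<\ell$ with
$$
\gamma:=\frac{\ell'}{1+\ell'}-\frac1{\kappa(\rho)}>0 .
$$
By monotonicity in $m$, there is an infinite set $\mathcal N$ such that $\lambda:=\lambda_{\max}(\mathbf A)\ge\ell'$ for all $n\in\mathcal N$ and all $m$ beyond a fixed value. We discard finitely many elements of $\mathcal N$ when necessary.

Fix a small $\epsilon>0$ and put $\eta=\gamma\epsilon/8$. Choose $\rho_1\in(\rho,(1+\rho)/2]$ with $\delta I(\rho_1)\le\delta I(\rho)+\eta$. The constants $C$ below do not depend on $m$, $n$ or $\epsilon$.

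*A tilted law.* Let $\mathbf e$ and $\mathbf g$ be unit top eigenvectors of $\mathbf A$ and $\mathbf G=\mathbf G(\rho_1)$. Put
$$
\mathbf b=\sqrt{\epsilon N}\,\mathbf e,\qquad n_k=\operatorname{rank}\boldsymbol\Pi_k\in\{m,2m\},\qquad y_k=|\boldsymbol\Pi_k\mathbf b|^2/n_k .
$$
Lemma 1(b) gives $|\boldsymbol\Pi_k\mathbf e|\le\|\boldsymbol\Pi_k\mathbf A\|/\lambda\le Cn^{-1/2}$. Hence $y_k\le C\epsilon$.

Define a law $\mathbb M$ of $(\mathbf z_0,\dots,\mathbf z_\delta)$ as follows. The frequencies are independent. At frequency $k$ the vector is Gaussian, with mean $\mathbf g\otimes\boldsymbol\Pi_k\mathbf b$ and covariance $(\mathbf G-y_k\mathbf g\mathbf g^T)\otimes\mathbf I_{n_k}$.

The Gram matrix $(\mathbf z_i^T\boldsymbol\Pi_k\mathbf z_j/n_k)_{i,j}$ has mean $\mathbf G$, and its entries have variance $O(1/m)$. Let $E$ be the event that the $d$ series form a broadband star with center $0$. For large $m$, the required edges are present at each frequency with probability at least $1/2$. So $\mathbb M(E)\ge2^{-n}$.

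*The cost of the tilt.* We have $\det\mathbf G=(1-\rho_1^2)^\delta$ and $\sum_kn_ky_k=\epsilon N$. The trace and mean terms in the Gaussian divergence cancel, leaving
$$
\mathrm{KL}(\mathbb M\|\mathbb Q)=-\sum_k\frac{n_k}2\log\det(\mathbf G-y_k\mathbf g\mathbf g^T)\le\delta I(\rho_1)N+\frac{\epsilon N}{2\kappa(\rho)}+C\epsilon^2N .
$$
Since $\|\mathbf A\|_1\le Cm$,
$$
\sum_{i=0}^\delta\mathbb E_{\mathbb M}\log w(\mathbf z_i)\ge\frac{\epsilon N}2\,\frac\lambda{1+\lambda}-Cm .
$$
Subtracting, we obtain for small $\epsilon$ and large $n$
$$
\mathrm{KL}(\mathbb M\|\mathbb P)\le(\delta I(\rho)-2\eta)N .
$$

For a nonempty proper subset $J$ of the $d$ series, the submatrix $\mathbf G_J$ has determinant at least $(1-\rho_1^2)^{|J|-1}$. The same computation for the marginals gives
$$
\mathrm{KL}(\mathbb M_J\|\mathbb P_J)\le\big((|J|-1)I(\rho)+C\epsilon\big)N .
$$
Set $R=(\delta I(\rho)-\eta)/d$. For proper $J$ we have $|J|\delta/d\ge|J|-1+1/d$. So, for small $\epsilon$,
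$$
\mathrm{KL}(\mathbb M_J\|\mathbb P_J)\le(|J|R-\eta)N\qquad\text{for every nonempty }J. \tag{14}
$$

*The nominal count.* Its mean is at most
$$
p^dP_0^{\delta n'}\le2^d\exp\big(-\eta N+\delta I(\rho)(n+2m)\big).
$$
This is at most $e^{-\eta N/2}$ for large $m$ and $n$.

*The true probability.* Under $\mathbb M$, each $\log(d\mathbb M_J/d\mathbb P_J)$ is a quadratic polynomial in at most $dN$ standard Gaussians. Its Hessian has norm at most $C$, and its linear part has norm at most $C\sqrt N$. By Bernstein's inequality and (14),
$$
\log(d\mathbb M_J/d\mathbb P_J)\le(|J|R-\eta/2)N\qquad\text{for all nonempty }J, \tag{15}
$$
except with probability $2^de^{-c'N}$. Here $c'>0$ does not depend on $m$ or $n$.

Let $F$ be the intersection of $E$ with the event (15). For large $m$, $\mathbb M(F)\ge2^{-n-1}$. The function $h=1_F\,(d\mathbb M/d\mathbb P)/\mathbb M(F)$ has $\mathbb P$-mean one and satisfies
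$$
\mathbb E_{\mathbb P}[h\mid\mathbf z_j,\ j\in J]\le2^{n+1}e^{(|J|R-\eta/2)N}.
$$
Form $d$ disjoint groups of $\lfloor p/d\rfloor$ series. Let $Z$ be the average of $h$ over all tuples with one member from each group. Then $\mathbb EZ=1$. Grouping pairs of tuples by the set $J$ on which they agree gives
$$
\operatorname{var}Z\le\sum_{J\ne\emptyset}\lfloor p/d\rfloor^{-|J|}\,2^{n+1}e^{(|J|R-\eta/2)N}\le e^{-\eta N/4}
$$
for large $m$. If $Z>0$, a broadband star exists. Chebyshev's inequality completes the proof. ∎

As an example, take the AR(1) series $X(t)=\varphi X(t-1)+\varepsilon(t)$, with $|\varphi|<1$ and unit innovation variance. We use
$$
1+\lambda_{\max}(\mathbf A)=\max_{\mathbf x\neq 0}\frac{\mathbf x^T\mathbf W^{-1}\mathbf x}{\mathbf x^T\mathbf T^{-1}\mathbf x}.
$$
The denominator is $(1-\varphi^2)x(0)^2+\sum_{t\ge1}(x(t)-\varphi x(t-1))^2$. Up to a factor $1+O(1/n)$, the numerator is the sum of the squares $(x(t)-\varphi x(t-1))^2$ taken cyclically within each segment.

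Let $s_a$ and $e_a$ be the first and last values of segment $a$. The interior terms of that segment are common to both forms. Given $s_a$ and $e_a$, their minimum tends to $(1-\varphi^2)e_a^2$. So, as $n\to\infty$, the maximum converges to
$$
\max_{s,e}\ \frac{\sum_a(s_a^2+e_a^2-2\varphi s_ae_a)}{(1-\varphi^2)(s_1^2+e_m^2)+\sum_{a<m}(e_a^2+s_{a+1}^2-2\varphi e_as_{a+1})}.
$$
This is at most $(1+|\varphi|)/(1-|\varphi|)$. The choice $s_a=(-1)^a$, $e_a=-\operatorname{sign}(\varphi)s_a$ attains that value as $m\to\infty$. Therefore
$$
\ell=\frac{2|\varphi|}{1-|\varphi|},\qquad\text{and}\qquad\delta\ell<1\iff|\varphi|<\frac1{2\delta+1}.
$$
Since the limit in $n$ exists, $\mathcal N$ may be taken to contain all large $n$. For $\varphi=0.9$, the value used in [1] to illustrate asymptotic independence, Theorem 4 applies to single edges at every threshold $\rho>1/18$.

## 4 Application to Spectral Hub Screening

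In this section the series are independent and satisfy (1), $m$ and $\delta$ are fixed, and $n\to\infty$. The dimension $p$ and the threshold $\rho$ may depend on $n$ in any way.

### 4.1 Hubs at Some Frequency

Index the events by a frequency, a center and $\delta$ neighbors. Then
$$
\Lambda=n'p\binom{p-1}\delta P_0^\delta .
$$
Suppose $\Lambda$ is bounded. By Theorem 3(a), the list of hubs and their frequencies is within $o(1)$ of its nominal law in total variation. The hub lists at different frequencies are therefore jointly asymptotically independent. Limit laws proved under the nominal model carry over with no relation between $p$ and $n$.

### 4.2 Hubs at $K$ Frequencies

Fix $K$, and allow the neighbors to change with the frequency. Index the events by a center, $K$ frequencies and $K$ sets of neighbors. This rule has order $K\delta+1$, and
$$
\Lambda=p\binom{n'}K\left[\binom{p-1}\delta P_0^\delta\right]^K .
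$$
Theorem 3(a) applies again. The probability that some vertex is a $\delta$-hub at $K$ or more frequencies differs from its nominal value by $o(\Lambda)$. In particular it is at most $(1+o(1))\Lambda$.

### 4.3 Hubs of an Aggregated Graph

Suppose that $i$ and $j$ are joined when $(r_{ij}(k))_{k\le n'}$ falls in a prescribed set of nominal probability $\pi$. Examples are exceedance at a given fraction of the frequencies and Fisher's combination of the per-frequency p-values. The nominal mean number of $\delta$-stars is
$$
\Lambda=p\binom{p-1}\delta\pi^\delta .
$$
For copies of a series with $\delta\ell<1$, the probability of a false hub is at most $(1+o(1))\Lambda$, by Theorem 3(b). If $\delta\ell>1$ and $m$ is large, Theorem 4 gives an aggregation for which this probability tends to one along a sequence with $\Lambda\to0$. After removing the series that fail (12), the bound holds for all spectra satisfying (1), by Theorem 3(c).

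## 5 Conclusion

For Gaussian series satisfying (1), the model with independent frequencies has three distinct limits of validity.

* It describes all sample spectral matrices up to $p=o(n)$, when $m=O(n)$.
* It describes all correlation magnitudes of independent series up to $p=o(n^{3/2})$, when $m$ is fixed.
* In arbitrary dimension, for independent copies of a series and fixed $m$, it calibrates every rule of order $\delta+1$ when $\delta\ell<1$. It fails for large $m$ when $\delta\ell>1$, unless an outlier check is applied.

Several cases are not settled here. We do not know whether the term $\sqrt{pm}/n$ in Theorem 1 is needed. We have not located the critical degree for small $m$, or treated $\delta\ell=1$. Hubs that persist over an unbounded number of frequencies with changing neighbors are covered only by the additive bounds of Theorems 1 and 2.
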